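\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{definition*}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\leak}{\mathrm{leak}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}

\title{Local Separation Suffices for Learning Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known polynomial-time algorithms for mixtures of $k$ non-spherical Gaussians require a distance between means that depends on the entire mixture. It grows polynomially with $k$, and it grows as the smallest mixing weight shrinks. Awasthi and Sheffet~\cite{AS12} reduced the dependence on $k$, and asked whether the distance required between two clusters can be measured by their own spreads.

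We show that for Gaussians a local condition suffices, in which $k$, the weights and the dimension do not appear. Measure the distance between two means in units of $\sigma_r+\sigma_s$, where $\sigma_r$ is the largest standard deviation of component $r$. Suppose that the $j$-th nearest neighbor of every component is at distance at least $c\sqrt t\,j^{1/t}$, for an absolute constant $c$. Then we learn all components in $\R^d$ to total $L^1$ error $\delta$ in time $(2d)^{O(t)}\poly(k/\delta)$, for arbitrary weights and arbitrary nonsingular covariances. The exponent $O(t)$ matches a known statistical query lower bound.

In particular, if the means form a set of bounded doubling dimension, then a \emph{constant} multiple of the largest standard deviation is enough separation for polynomial time, however many components there are. For arbitrary means, separation $O_\epsilon(k^{\epsilon})(\sigma_r+\sigma_s)$ is enough for every $\epsilon>0$. The case $\epsilon=1/2$ answers the question of Awasthi and Sheffet for Gaussian mixtures.
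\end{abstract}

\section{Introduction}

Since the work of Dasgupta~\cite{Das99}, much of the theory of clustering has asked how far apart the components of a mixture must be before an efficient algorithm can recover them. Let $M=\sum_{r=1}^k w_rG_r$ be a mixture of Gaussians $G_r=N(\mu_r,\Sigma_r)$ in $\R^d$. Write $\sigma_r^2=\|\Sigma_r\|$ for the largest variance of $G_r$ in any direction, $\sigma_{\max}=\max_r\sigma_r$, and $w_{\min}=\min_r w_r$.

Improving on Kumar and Kannan~\cite{KK10}, Awasthi and Sheffet~\cite{AS12} clustered any dataset whose centers are at distance of order $\sigma_{\max}\sqrt{k/w_{\min}}$. For Gaussians they also state the bound $\sigma_{\max}\sqrt k\,\poly\log(d/w_{\min})$. Through $k$, $w_{\min}$ and $\sigma_{\max}$, these bounds let a remote part of the mixture dictate how far apart two given components must be. Their paper ends by asking whether distance of order $\sqrt k(\sigma_r+\sigma_s)$ between clusters $r$ and $s$ is enough. The difficult case they point to is a light, narrow cluster beside a heavy, wide one.

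Later work reached $w_{\min}^{-\epsilon}\sigma_{\max}$~\cite{HL18,KSS18} and $w_{\min}^{-1/2}(\sigma_r+\sigma_s)$~\cite{DKLP25}. Since $w_{\min}\le1/k$, both still grow polynomially with $k$. Lower bounds show that some growth is needed if all we assume is a minimum distance~\cite{RV17,DKPZ23}. However, the hard instances crowd very many components around one another. This leaves open whether the total number of components matters, or only the number nearby. We show that, for separation, it is only the number nearby.

\subsection{Our Contribution}

\paragraph{Our Separation Condition.} For $r\ne s$ let
\[\Delta_{rs}=\frac{\|\mu_r-\mu_s\|}{\sigma_r+\sigma_s}.\]
Throughout, $c$ is a sufficiently large absolute constant.

\begin{definition*}
Let $t\ge1$ be an integer. A mixture is \emph{$t$-separated} if, for every $r$ and $j$, the $j$-th smallest of the numbers $\{\Delta_{rs}\}_{s\ne r}$ is at least $c\sqrt t\,j^{1/t}$.
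\end{definition*}

For fixed $t$, nearest neighbors may be a constant distance apart, and the number of components within distance $R$ may grow like $R^t$. The weights are unrestricted. So a light component can lie entirely under the tail of a heavy neighbor, in which case no classifier can pick out its samples. We learn such components too.

\paragraph{Our results.} Our main result is the following.

\begin{theorem}\label{thm:main}
There is an algorithm that is given $t$, $k$, $\delta\in(0,\frac12)$, and samples from a $t$-separated mixture of at most $k$ nonsingular Gaussians in $\R^d$. It uses $(2d)^{O(t)}(k/\delta)^{O(1)}$ time and samples. With probability at least $1-\delta$ it outputs weights $\hat w_r$ and Gaussians $\hat G_r$ such that, after relabeling,
\[\sum_r\|w_rG_r-\hat w_r\hat G_r\|_1\le\delta .\]
Here $\hat w_r=0$ for a component that is not output.
\end{theorem}

The algorithm is told nothing about the weights or covariances, and its cost does not depend on them. Section~\ref{sec:apps} derives three consequences.
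\begin{itemize}
\item If the means have doubling dimension $D$, separation $O(\sqrt D)\,\sigma_{\max}$ suffices, in time $(2d)^{O(D)}\poly(k/\delta)$. For arbitrary weights and covariances, we know of no earlier algorithm polynomial in $d$ and $k$ at constant separation, even when the means lie on a line.
\item For arbitrary means, $O_\epsilon(k^\epsilon)(\sigma_r+\sigma_s)$ suffices in polynomial time, and $O(\sqrt{\log k})(\sigma_r+\sigma_s)$ in quasi-polynomial time.
\item We classify points with error at most $\delta$ above that of the best possible classifier.
\end{itemize}
The question in~\cite{AS12} was posed for arbitrary point sets. In that generality its condition does not determine the clustering~\cite{DKLP25}, so some further assumption is needed to recover the target. Ours is that the components are Gaussian. We make no attempt to optimize constants or exponents.

\subsection{Notations and Preliminaries}

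We use a small absolute constant $\gamma$, and choose $c$ large in terms of $\gamma$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants that, outside of running times, do not depend on $\gamma$ or $c$. We count operations on real numbers at unit cost and solve semidefinite programs to additive accuracy. We identify a distribution with its density. A \emph{body} is a compact convex set with nonempty interior that is symmetric about the origin.

For $x\in\R^d$ let $\tilde x=(1,x)$, and let $\Theta_r=\E_{G_r}\tilde x\tilde x^T$. Every positive definite matrix with top-left entry $1$ arises in this way from exactly one Gaussian. For $\Gamma\succ0$ write $\|Z\|_\Gamma=\|\Gamma^{-1/2}Z\Gamma^{-1/2}\|_F$. If $\Gamma\preceq a\Gamma'$ then $\|Z\|_{\Gamma'}\le a\|Z\|_\Gamma$. The error of an estimate $(\hat w_r,\hat\Theta_r)$, which describes a Gaussian $\hat G_r=N(\hat\mu_r,\hat\Sigma_r)$, is
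\[\err_r=|w_r-\hat w_r|+w_r\|\Theta_r-\hat\Theta_r\|_{\Theta_r}.\]

For even $m$, let $\Pm_m$ be the set of polynomials $p(z)=\langle X,z^{\otimes m}\rangle$ on $\R^n$, where $X$ is a symmetric tensor whose $n^{m/2}\times n^{m/2}$ flattening is positive semidefinite with trace $1$. This set contains $\langle v,z\rangle^m$ for every unit vector $v$. Maximizing a linear function over it is a semidefinite program. A random vector $z$ is \emph{$m$-tame} if $\E p(z)\le1$ for all $p\in\Pm_m\cup\Pm_{2m}\cup\Pm_{4m}$.

\paragraph{Basic Facts.} We use three facts. The first two are standard in spirit, and are proved in Appendix~\ref{app}.

\begin{fact}\label{f:close}
There is an absolute constant $\beta>0$ such that $\err_r\le\beta w_r$ implies
\[\tfrac12\Theta_r\preceq\hat\Theta_r\preceq2\Theta_r,\qquad \tfrac12\Sigma_r\preceq\hat\Sigma_r\preceq2\Sigma_r,\qquad\|\hat\mu_r-\mu_r\|\le\sigma_r,\]
and $w_rG_r-\hat w_r\hat G_r=g\,\hat G_r$ with $\|g\|_{L^4(\hat G_r)}\le\err_r/\beta$.
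\end{fact}

\begin{fact}\label{f:tame}
(a) Every $p\in\Pm_m$ is even and convex, and $0\le p(z)\le\|z\|^m$. In particular, a fixed vector of norm at most $1$ is $m$-tame.
(b) If $\Sigma\preceq I/(4m)$, then $N(0,\Sigma)$ is $m$-tame.
(c) If $y$ is a possibly degenerate Gaussian vector with $\E yy^T\preceq I$, then $(yy^T-\E yy^T)/32$ is $2$-tame.
\end{fact}

The third fact says that a convex set cannot cut a Gaussian without leaving mass just outside itself.

\begin{fact}[Lov\'asz and Simonovits~\cite{LS93}, Gu\'edon~\cite{Gue99}]\label{f:ls}
For every log-concave probability measure $G$, body $\K$ and point $x$, we have $1-G(x+3\K)\le(1-G(x+\K))^2$.
\end{fact}

\subsection{Formal Description of the Algorithm and Our Theorems}

The algorithm keeps estimates for a set $H$ of \emph{known} components. It is \emph{at level $\eta$} if
\begin{equation}\label{eq:level}
w_u\le\eta\ \text{ for } u\notin H,\qquad\qquad w_r\ge\eta/5\ \text{ and }\ \err_r\le\beta\eta/5\ \text{ for } r\in H.
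\end{equation}
Each round halves $\eta$. We give every component a working weight $\omega_s\le1$ and a working distribution $P_s$:
\[(\omega_s,P_s)=(w_s/\eta,\ G_s)\ \text{ if }s\notin H,\qquad\qquad(\omega_s,P_s)=(1,\ \hat G_s)\ \text{ if }s\in H.\]
By Fact~\ref{f:close}, the mean of $P_s$ is within $\sigma_s$ of $\mu_s$, and its covariance is at most $2\sigma_s^2I$. The same fact shows that the \emph{residual} $\nu=(M-\sum_{r\in H}\hat w_r\hat G_r)/\eta$ is a signed measure of the form
\[\nu=U+\xi,\qquad U=\sum_{u\notin H}\omega_uP_u,\qquad \xi=\sum_{r\in H}f_rP_r,\qquad\|f_r\|_{L^4(P_r)}\le1.\]
We also write $Q=\sum_{r\in H}P_r$, $\ \bar\xi=\sum_{r\in H}|f_r|P_r$, and $\lambda=U+Q+\bar\xi$. Note that $\lambda\ge\omega_sP_s$ for all $s$.

The \emph{share} of component $s$ in a set $E$ is $\omega_sP_s(E)$ if $s\notin H$, and $P_s(E)^{1/2}$ if $s\in H$. Let $\load(E)$ be the sum of all shares, $\load_{-u}(E)$ the sum over $s\ne u$, and $\leak(E)$ the sum over $s\in H$. H\"older's inequality gives, term by term,
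\begin{equation}\label{eq:leak}
Q(E)\le\leak(E),\qquad\bar\xi(E)\le\leak(E),\qquad\sum_{r\in H}\int_Ef_r^2\,dP_r\le\leak(E).
\end{equation}
Hence $\load^*(E)=\nu(E)+2\,\leak(E)$ lies between $\load(E)$ and $3\,\load(E)$. We call $E$ an \emph{$\alpha$-cell} of component $u$ if $P_u(E)\ge1-\alpha$ and $\load_{-u}(E)\le\alpha\omega_u$.

\begin{figure}[ht]
\centering
\begin{tabular}{|l p{4.9in}|}
\hline
\multicolumn{2}{|l|}{Set $H\leftarrow\emptyset$ and $\eta\leftarrow1$. While $\eta>\delta/k$, form the residual $\nu$ and run:}\\[3pt]
\textbf{Part I}: & Find a cell for each component in $H$, and for each component in a set $H'$ that includes every $u\notin H$ with $w_u\ge\eta/2$.\\[3pt]
\textbf{Part II}: & For each $u\in H'$, fit a Gaussian to the residual in its cell.\\[3pt]
\textbf{Part III}: & For each $r\in H$, correct the estimate by the moments of the residual in its cell. Then set $H\leftarrow H\cup H'$ and $\eta\leftarrow\eta/2$.\\
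\hline
\end{tabular}
\caption{The algorithm. Its three parts are analyzed in Theorems~\ref{thm:I}, \ref{thm:II} and~\ref{thm:III}.}
\end{figure}

\paragraph{Use of samples.} The algorithm cannot sample from $\nu$, but it can integrate against it. Every set we construct has an efficient membership test. Fresh samples from $M$ and from the known Gaussians therefore estimate the integral of a bounded function against $\nu$, $Q$, a known $P_r$, or a product of two of these. The cost is polynomial in $k/\delta$, the bound on the function, and the inverse accuracy. We always estimate $\nu(E)$ and $\leak(E)$ to within $\gamma^2/(1000k)$. Tests are applied to the estimates, and every test below has enough slack to absorb this error.

To \emph{draw anchors} means to take a fresh sample from $M$ of polynomial size. For any fixed $u\notin H$ with $\omega_u\ge\gamma/k$, such a sample hits any fixed set of $G_u$-measure at least $1/2$ with high probability. We take all samples large enough that, by a union bound, every such event that we use holds with total probability at least $1-\delta$. From now on we assume that they hold.

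\subsection{Organization and Proofs Overview}

\paragraph{Organization.} Section~\ref{sec:related} reviews related work. Section~\ref{sec:I} analyzes Part~I. Section~\ref{sec:II} analyzes Parts~II and~III and proves Theorem~\ref{thm:main}. Applications are in Section~\ref{sec:apps}, and an open problem is in Section~\ref{sec:open}.

\paragraph{Proof outline for Section~\ref{sec:I}.} Working with the residual removes the weights, since a heavy component that has been learned contributes only its estimation error. The price is that $\nu$ is signed. Our Main Lemma filters a signed measure and returns a convex body, which takes the place of the SVD projection of~\cite{KK10,AS12}. A translate of the body holds almost all of one component and little of any distant component.

How distant is ``distant'' depends on the load of the region we start from. From load $V$ we localize to radius about $V^{1/(2t)}$, and by $t$-separation the load there is about $\sqrt V$. After $O(\log\log k)$ repetitions the load is constant. This is how $k$ disappears.

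It remains to tell true cells from false ones, because a cloud of light, narrow components can imitate one wide Gaussian. We show that most of the weight of such a cloud lies in components that the same search isolates. The cloud is then exposed by covering it with their cells.

\paragraph{Proof outline for Section~\ref{sec:II}.} Inside a cell, the other components have little mass but may have large moments. A second use of the Main Lemma, on the matrices $\tilde x\tilde x^T$, trims the cell until their moments are small too. The moments of $\nu$ on the trimmed cell then describe either a new component or the error in a known one.

\section{Related Work}\label{sec:related}

Spectral projection was introduced for spherical mixtures by Vempala and Wang~\cite{VW04}, and extended to general Gaussians in~\cite{AM05,KSV08}. The latter bounds are pairwise in the variances but polynomial in the inverse weights. Kumar and Kannan~\cite{KK10} proposed a boosting step to make the dependence on the weights logarithmic. Higher moments give separation $w_{\min}^{-\epsilon}$ in polynomial time~\cite{HL18,KSS18}, and~\cite{DKS18} obtained a similar bound for spherical components of different radii.

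The open problem of~\cite{AS12} was addressed for clusters of equal size, under a proximity condition, by Li et al.~\cite{LLLSW20}. Diakonikolas, Kane, Lee and Pittas~\cite{DKLP25} handled arbitrary bounded-covariance components at separation $w_{\min}^{-1/2}(\sigma_r+\sigma_s)$, returning a refinement of the clustering when the weights are unequal. These results cover more distributions than ours, at a separation of at least $\sqrt k$.

More is known for spherical components. Regev and Vijayaraghavan~\cite{RV17} showed that, for equal weights and variances, $\sqrt{\log k}$ is the threshold for polynomial sample complexity. They also gave an efficient algorithm in constant ambient dimension, at a separation that depends on the ratios of the weights and of the variances. That is the closest precedent for Theorem~\ref{thm:doubling}. For identity covariances, Liu and Li~\cite{LL22} nearly reached the $\sqrt{\log k}$ threshold in polynomial time, and~\cite{DD26} recently gave polynomial-time density estimation. Arbitrary mixtures can be learned with no separation~\cite{MV10,BDJKKV22}, but with an exponent that grows with $k$.

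We build on several known techniques. Filtering is due to~\cite{DKKLMS16}, and filtering differences of pairs to~\cite{DKKPP22}. The class $\Pm_m$ is the sum-of-squares relaxation used in~\cite{HL18,KSS18}. Trying a list of scales appears in~\cite{DKS18,DKLP25}, and repeatedly tightening an upper bound on a covariance appears in~\cite{CDGW19}. Part~III is a relative of the Newton iteration of~\cite{RV17}, and Liu and Moitra~\cite{LM22} also refine a rough mixture by expanding the truth around it. The new ingredients are a filter for signed measures with convex output, its repeated local use, and the test that recognizes single components.

\section{Part I of the Algorithm}\label{sec:I}

In this section and the next, we fix a round that starts at level $\eta$.

\begin{theorem}\label{thm:I}
In time $(2d)^{O(t)}\poly(k/\delta)$, Part~I computes one $O(\sqrt\gamma)$-cell for each component in $H\cup H'$. Here $H'$ is a set of unknown components that contains every $u\notin H$ with $\omega_u\ge1/2$, and none with $\omega_u<1/5$.
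\end{theorem}

The basic tool is the following lemma.

\begin{lemma}[Main Lemma]\label{lem:main}
Suppose we are given a set $E$, a number $V\ge\load(E)$, a map $\Phi:\R^d\to\R^n$, an even $m$, and $\kappa\in(0,\frac12)$. With $(2n)^{O(m)}\poly(d,k/\delta,1/\kappa,1/V)$ operations, membership tests for $E$ and evaluations of $\Phi$, we can compute a body $\B\subset\R^n$ of radius at most $\sqrt n(4/\kappa)^{1/m}$ with two properties.
\begin{itemize}
\item[(a)] Every $m$-tame random vector lies in $\B$ with probability at least $1-\kappa$.
\item[(b)] If $F\subseteq E$ and $\Phi(F)$ lies in a translate of $12\B$, then for every unit vector $v$,
\[\iint_{F\times F}\langle v,\Phi(x)-\Phi(y)\rangle^m\,d\lambda(x)\,d\lambda(y)\le C^mV^2/\kappa.\]
\end{itemize}
\end{lemma}

\begin{proof}
Restrict all measures to $E$ and divide them by $V$. By~\eqref{eq:leak}, each of $\nu$, $U$, $Q$, $\bar\xi$ and $\sum_rf_r^2P_r$ now has total variation at most $1$. We view a function of $z\in\R^n$ as a function of $(x,y)$ through $z=(\Phi(x)-\Phi(y))/24$. Put $R=\sqrt n(4/\kappa)^{1/m}$, $B=R^{4m}$ and $\Lambda=12/\kappa$.

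\emph{The filter.} Let $a(z)$ start as the indicator of $\|z\|\le R$. Consider the three pairs
\[(\pi,\Pm)=(\nu\otimes\nu,\ \Pm_m),\qquad(\nu\otimes Q,\ \Pm_{2m}),\qquad(Q\otimes Q,\ \Pm_{4m}).\]
For each pair, approximately maximize $\int ap\,d\pi$ over $p\in\Pm$, using an estimate of the moment tensor of $a\,d\pi$. If a value of at least $\frac32\Lambda$ is found, replace $a$ by $a(1-p/B)$ and repeat. The integrands are bounded by $B$, so we can make the errors small enough that every step has $\int ap\,d\pi\ge\Lambda$, and at the end all three maxima are at most $2\Lambda$.

On the ball of radius $R$ we have $0\le p\le B$. So the decrements $ap/B$ are nonnegative and sum to at most $1$ at every point. Each $\pi$ has total variation at most $1$, so it accounts for at most $B/\Lambda$ steps, even though it is signed. In total there are $T\le\kappa B/4$ steps.

Let $\B=\{z:a(z)\ge\frac12\}$. Each factor $1-p/B$ is even and concave, so $a$ is even and log-concave, and $\B$ is symmetric and convex. An $m$-tame $z$ has $\E\|z\|^m\le n^{m/2-1}\sum_i\E z_i^m\le n^{m/2}$. Therefore
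\[\E[1-a(z)]\le\Pr[\|z\|>R]+T/B\le\kappa/2,\]
and Markov's inequality gives (a). In particular $\B$ contains the unit ball.

\emph{Removing the signs.} Fix $v$. For measures $\alpha,\alpha'$ write $[\alpha,\alpha']_j=\iint a(z)\langle v,z\rangle^{jm}\,d\alpha\,d\alpha'$, which is symmetric and bilinear. When the filter stops, $[\nu,\nu]_1$, $[\nu,Q]_2$ and $[Q,Q]_4$ are at most $2\Lambda$. For $\alpha\in\{U,Q,\bar\xi\}$, Cauchy--Schwarz and $a^2\le a$ give
\begin{equation}\label{eq:cs}
[Q,\alpha]_j\le[Q,\alpha]_{2j}^{1/2},\qquad\qquad[\bar\xi,\alpha]_j\le[Q,\alpha]_{2j}^{1/2}.
\end{equation}
With $j=2$ and $\alpha=Q$, this bounds $[Q,Q]_2$ and $[\bar\xi,Q]_2$ by $\sqrt{2\Lambda}$. Then $[U,Q]_2\le[\nu,Q]_2+[\bar\xi,Q]_2\le4\Lambda$. So $[Q,\alpha]_2\le4\Lambda$ for all three choices of $\alpha$. Now~\eqref{eq:cs} with $j=1$ bounds $[Q,\alpha]_1$ and $[\bar\xi,\alpha]_1$ by $2\sqrt\Lambda$. Finally,
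\[[U,U]_1\le[\nu,\nu]_1+2[\bar\xi,U]_1+[\bar\xi,\bar\xi]_1=O(\Lambda).\]
Thus $[\lambda,\lambda]_1=O(\Lambda)$. For $x,y\in F$ we have $z\in\B$, so $a(z)\ge\frac12$. Undoing the scalings by $24$ and $V$ gives (b).
\end{proof}

\subsection{Shrinking a Region to a Cell}

For the rest of Section~\ref{sec:I} let $m=36t$ and $y_{rs}=\Delta_{rs}/\sqrt{ct}$. By $t$-separation, for every $r$,
\begin{equation}\label{eq:sum}
y_{rs}\ge\sqrt c\quad\text{for all }s\neq r,\qquad\qquad\sum_{s\ne r}y_{rs}^{-2t}\le c^{-t}\sum_{j\ge1}j^{-2}\le\frac2c .
\end{equation}
Call a component $u$ \emph{dominant} if $\omega_s\le\omega_u\,y_{us}^{4t}$ for all $s\ne u$. Every component with $\omega_u\ge1/2$ is dominant, and this includes the known ones. We will need to isolate lighter dominant components as well.

\paragraph{The search tree.} Let $V_i=2^{2^i}$, and let $L$ be the least index with $V_L\ge k^2/\gamma$. A tree has two parameters, a scale $\sigma$ and a weight $\omega\in[\gamma/(2k),1]$. Put $h=2\sqrt m\,\sigma=12\sqrt t\,\sigma$. The root is the region $E_L=\R^d$. A region $E_i$ with $i\ge1$ is processed as follows.
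\begin{enumerate}
\item If $\load^*(E_i)>7V_i\omega$, abandon it. Otherwise $\load(E_i)\le8V_i\omega$.
\item Apply Lemma~\ref{lem:main} to $E_i$ with $V=8V_i\omega$, $\Phi(x)=x/h$ and $\kappa=\gamma/V_i$. Let $\B_i=h\B$.
\item Draw anchors, and keep those $x$ with $\load^*(E_i\cap(x+2\B_i))\ge\omega/2$. Greedily choose a maximal subset of them in which no two differ by an element of $4\B_i$. Each chosen anchor $x_i$ gives a child $E_{i-1}=E_i\cap(x_i+12\B_i)$.
\end{enumerate}
At a leaf $E_0$, let $\K=\bigcap_{i=1}^L\B_i$ and draw anchors again. Each anchor $x\in\bigcap_i(x_i+6\B_i)$ gives a \emph{candidate} $S=x+2\K$, with enlargement $S^+=x+6\K\subseteq E_0$. The candidate is \emph{clean} if
\[\nu(S)\ge\omega/2\qquad\text{and}\qquad\leak(S^+)+|\nu(S^+\setminus S)|\le10\gamma\omega .\]

The tree is small. If $E_i$ has $N$ children, the corresponding sets $E_i\cap(x_i+2\B_i)$ are disjoint, and each has load at least $\omega/8$. By Cauchy--Schwarz their loads sum to at most $\sqrt N\,\load(E_i)$, so $N\le(64V_i)^2$. The number of leaves is at most $\prod_i(64V_i)^2\le2^{12L}V_L^4=\poly(k)$.

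Since $\sum_{i\ge1}1/V_i\le1$, Lemma~\ref{lem:main}(a) and Fact~\ref{f:tame} give the following property.
\begin{itemize}
\item[$(\ast)$] The intersection of the bodies along any branch contains the ball of radius $h$, and has measure at least $1-\gamma$ under $N(0,\Sigma)$ whenever $\Sigma\preceq\sigma^2I$.
\end{itemize}

\begin{proposition}\label{pr:pair}
Let $E_{i-1}$ be a child of $E_i$, let $F\subseteq E_{i-1}$, and suppose $P_u(F)\ge\frac12$. Then for all $s\ne u$,
\[\omega_u\omega_s\bigl(P_s(F)-y_{us}^{-m}\bigr)\le\frac{V_i^3\omega^2}{\gamma}\left(\frac{Ch}{\|\mu_u-\mu_s\|}\right)^m.\]
\end{proposition}

\begin{proof}
Let $\ell=\|\mu_u-\mu_s\|$ and $v=(\mu_u-\mu_s)/\ell$. By Markov's inequality for the $m$-th moment, a point $x'\sim P_s$ has $|\langle v,x'-\mu_s\rangle|>\ell/3$ with probability at most $(C\sqrt m/\Delta_{us})^m\le y_{us}^{-m}\le\frac14$. The same holds for $x\sim P_u$ and $\mu_u$. So the pairs $(x,x')\in F\times F$ with $\langle v,x-x'\rangle\ge\ell/3$ have $\lambda\otimes\lambda$-measure at least $\frac14\omega_u\omega_s(P_s(F)-y_{us}^{-m})$. Now apply Lemma~\ref{lem:main}(b).
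\end{proof}

\begin{lemma}\label{lem:shrink}
Let $u$ be dominant with $\omega_u\ge\gamma/k$, and suppose $\omega_u/2\le\omega\le\omega_u$ and $2\sigma_u\le\sigma\le4\sigma_u$. Consider a branch from the root along which the mean of $P_u$ always lies in $x_i+5\B_i$. Then every region $E_i$ on the branch has $\load(E_i)\le V_i\omega_u$, so none is abandoned. If the branch reaches a leaf, then $E_0$ is a $\gamma$-cell of $u$.
\end{lemma}

\begin{proof}
The root has load at most $k\le V_L\omega_u$. Let $F=E_{i-1}$ be a later region on the branch. By $(\ast)$, $P_u(F)\ge1-\gamma$. Fix $s\ne u$, and write $y=y_{us}$ and $\zeta=2V_i^3y^{-m}/\gamma$. As $h\le48\sqrt t\,\sigma_u$ and $c$ is large, $Ch/\|\mu_u-\mu_s\|\le1/y$. Proposition~\ref{pr:pair} and dominance give
\[\omega_sP_s(F)\le\omega_sy^{-m}+\omega_uV_i^3y^{-m}/\gamma\le\omega_uy^{4t}\zeta .\]
Dominance alone gives $\omega_sP_s(F)\le\omega_uy^{4t}$. So the share of $s$ in $F$ is at most $\omega_uy^{4t}\min\{1,\zeta\}^{1/2}$. For $s\in H$ this follows by taking square roots, since then $\omega_uy^{4t}\ge\omega_s=1$. Using $\min\{1,\zeta\}^{1/2}\le\zeta^{1/6}$, $m=36t$ and~\eqref{eq:sum},
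\[\load_{-u}(F)\le\omega_u(2/\gamma)^{1/6}\sqrt{V_i}\sum_{s\ne u}y_{us}^{-2t}\le\tfrac12\gamma V_{i-1}\omega_u .\]
The share of $u$ itself is at most $\omega_u$, and $V_{i-1}\ge2$. Hence $\load(F)\le V_{i-1}\omega_u$. For $i=1$ the display gives $\load_{-u}(E_0)\le\gamma\omega_u$.
\end{proof}

Neither proof uses how the points $x_i$ were chosen. So for a known component $r$ we follow a single branch, with $\omega=1$, $\sigma^2=8\|\hat\Sigma_r\|$ and $x_i=\hat\mu_r$ throughout. By Lemma~\ref{lem:shrink}, it ends in a $\gamma$-cell of $r$.

For the unknown components we try all plausible parameters. The weight $\omega$ ranges over the powers of two in $[\gamma/(2k),1]$. The scale $\sigma$ ranges over the numbers $2^j\|x-x'\|$, where $x\neq x'$ come from a fresh set of anchors and $j$ is an integer with $|j|\le7+\log_2d$. Two samples from $G_u$ satisfy $\sigma_u/10\le\|x-x'\|\le10\sqrt d\,\sigma_u$ with constant probability. So, with high probability, for each $u\notin H$ with $\omega_u\ge\gamma/k$ some scale lies in $[2\sigma_u,4\sigma_u]$. We collect the clean candidates of all these trees.

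\begin{corollary}\label{cor:complete}
For every dominant $u\notin H$ with $\omega_u\ge\gamma/k$, some clean candidate is a $\gamma$-cell of $u$.
\end{corollary}

\begin{proof}
Take a tree whose parameters fit Lemma~\ref{lem:shrink}. We build a branch as in that lemma. At $E_i$, some anchor $x$ lies in $\mu_u+\B_i$. Then $x+2\B_i\supseteq\mu_u+\B_i$, so by $(\ast)$ the set $E_i\cap(x+2\B_i)$ has load at least $(1-\gamma)\omega_u$, and $x$ is kept. By maximality, $x\in x_i+4\B_i$ for some chosen $x_i$. Hence $\mu_u\in x_i+5\B_i$, and we move to that child.

At the leaf, some anchor $x$ lies in $\mu_u+\K$, and it gives a candidate $S\supseteq\mu_u+\K$. We have $G_u(S)\ge1-\gamma$ and $\load_{-u}(S^+)\le\gamma\omega_u$, so $S$ is a $\gamma$-cell. Also $\nu(S)\ge(1-2\gamma)\omega$ and $\leak(S^+)+|\nu(S^+\setminus S)|\le3\gamma\omega_u\le6\gamma\omega$, so $S$ is clean.
\end{proof}

\subsection{Recognizing Cells}

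For a candidate $S$, let $I(S)=\{u\notin H:G_u(S)>\frac12\}$. We first show that a clean candidate consists, up to a small error, of whole components.

\begin{lemma}\label{lem:clean}
If $S$ is clean, then $\leak(S)+\sum_{u\notin H}\omega_u\min\{G_u(S),1-G_u(S)\}=O(\gamma)\,\nu(S)$. Consequently $\sum_{u\in I(S)}\omega_u=(1\pm O(\gamma))\,\nu(S)$.
\end{lemma}

\begin{proof}
Let $p=G_u(S)$. Fact~\ref{f:ls} gives $G_u(S^+\setminus S)\ge p(1-p)\ge\frac12\min\{p,1-p\}$. So the sum is at most $2U(S^+\setminus S)\le2\nu(S^+\setminus S)+2\,\leak(S^+)$. Now use the definition of a clean candidate.
\end{proof}

Next we show that Corollary~\ref{cor:complete} applies to nearly all of these components. Note that every candidate has $\load(S^+)\le\load(E_1)\le32$.

\begin{lemma}\label{lem:dust}
For every candidate $S$, the components $u\in I(S)$ that are not dominant or have $\omega_u<\gamma/k$ have total working weight $O(\gamma)$.
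\end{lemma}

\begin{proof}
Order $I(S)$ by decreasing weight, and let $j(u)$ be the rank of $u$. The components with $\omega_u<\gamma/k$ or $\omega_u<\gamma/j(u)^2$ weigh at most $3\gamma$ in total. Let $u$ be any other member of $I(S)$ that is not dominant, and let $j=j(u)$. There is an $s\neq u$ with
\begin{equation}\label{eq:spoil}
\omega_u\,y_{us}^{4t}<\omega_s\le1 .
\end{equation}

We claim that $\|\mu_u-\mu_s\|\le h$. Suppose not. By Proposition~\ref{pr:pair} with $F=S$ and $i=1$, the means of the first $j$ members of $I(S)$ are within $\rho h$ of $\mu_u$, where $\rho=C(\gamma\omega_u^2)^{-1/m}\ge1$. Let $z$ be whichever of $u$ and $s$ has the larger standard deviation. The first $j$ members together with $s$ include at least $\max\{1,j-1\}\ge j/2$ components other than $z$. Their means are within $\|\mu_u-\mu_s\|+\rho h\le2\rho\|\mu_u-\mu_s\|$ of $\mu_z$, and $\sigma_z\ge(\sigma_u+\sigma_s)/2$. So $t$-separation at $z$ gives $4\rho\Delta_{us}\ge c\sqrt t\,(j/2)^{1/t}$. Since $4t/m=1/9$, it follows that
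\[\omega_u\,y_{us}^{4t}\ge(\sqrt c/C)^{4t}\,j^4\,\omega_u\,(\gamma\omega_u^2)^{1/9}\ge(\sqrt c/C)^4\,\gamma\,(j^2\omega_u)^2\ge(\sqrt c/C)^4\gamma^3\ge1 .\]
This contradicts~\eqref{eq:spoil} and proves the claim.

Because $G_u(S)>\frac12$, the convex set $S=x+2\K$ meets its reflection in $\mu_u$, so it contains $\mu_u$. The claim gives $\sigma_s\le h/(c\sqrt t)=12\sigma/c$. Hence $P_s$ has covariance at most $\sigma^2I$, and its mean is within $2h$ of $\mu_u$. By $(\ast)$ this mean lies in $x+4\K$, and $P_s(S^+)\ge\frac12$. The components with $P_s(S^+)\ge\frac12$ have total working weight at most $2\,\load(S^+)\le64$. Summing over them and using~\eqref{eq:spoil} and~\eqref{eq:sum}, the remaining components $u$ weigh at most
\[\sum_s\omega_s\sum_{u\ne s}y_{us}^{-4t}\le128/c\le\gamma .\qedhere\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:I}}]
We already have cells for the known components. For each clean candidate $S$ with $\nu(S)\ge1/4$, run the following test. Start with $Z=\emptyset$. While some clean candidate $T$ satisfies
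\[\nu(T)\le\tfrac23\nu(S)\qquad\text{and}\qquad\nu\bigl((T\cap S)\setminus Z\bigr)\ge\tfrac12\nu(T),\]
add $T\cap S$ to $Z$. No $T$ is used twice. \emph{Accept} $S$ if $\nu(Z)\le\sqrt\gamma$ at the end.

\emph{Every $u\notin H$ with $\omega_u\ge1/2$ has an accepted cell.} Let $S$ be the cell from Corollary~\ref{cor:complete}, so $\nu(S)=(1\pm2\gamma)\omega_u$. Consider a candidate $T$ used in its test. By Lemma~\ref{lem:clean} and the first condition, $u\notin I(T)$, and so $\omega_uG_u(T)=O(\gamma)\nu(T)$. By the second condition, the piece $N=(T\cap S)\setminus Z$ that is added has $\omega_uG_u(N)\le\frac12\nu(N)$. These pieces partition $Z$. Therefore
\[\nu(Z)\le2(\nu-\omega_uG_u)(Z)\le2\,\load_{-u}(S)\le2\gamma,\]
and $S$ is accepted.

\emph{Every accepted $S$ is an $O(\sqrt\gamma)$-cell.} Let $u$ be the heaviest member of $I(S)$. From the other members, set aside those in Lemma~\ref{lem:dust} and those with $G_s(S)<0.9$. By Lemmas~\ref{lem:dust} and~\ref{lem:clean}, they weigh $O(\gamma)$. Let $s$ be any remaining member. Since $\omega_s\le\omega_u$, Lemma~\ref{lem:clean} gives $\omega_s\le(\frac12+O(\gamma))\nu(S)$. By Corollary~\ref{cor:complete}, $s$ has a clean $\gamma$-cell $T$, and $\nu(T)\le0.6\,\nu(S)$. So $T$ fails the second condition when the test ends, which gives $G_s((T\cap S)\setminus Z)\le0.6$. Hence $G_s(Z)\ge0.9-\gamma-0.6\ge\frac14$. The remaining members therefore weigh at most
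\[4U(Z)\le4\nu(Z)+4\,\leak(S)=O(\sqrt\gamma).\]
With Lemma~\ref{lem:clean}, this shows that $\omega_u\ge\frac14-O(\sqrt\gamma)\ge\frac15$ and that $S$ is an $O(\sqrt\gamma)$-cell of $u$.

Finally, for two accepted sets, $\nu(S\cap S')$ is at least $\frac15-O(\sqrt\gamma)$ if they are cells of the same component, and is $O(\sqrt\gamma)$ otherwise. So we can keep exactly one for each component. There are polynomially many trees, regions and candidates, which gives the running time.
\end{proof}

\section{Part II of the Algorithm}\label{sec:II}

\begin{theorem}\label{thm:II}
For every $u\in H'$, Part~II computes an estimate with $\err_u=O(\gamma^{1/8})\,\eta$, using $\poly(d,k/\delta)$ operations and membership tests for the cell of $u$.
\end{theorem}

We begin with a lemma that serves both Part~II and Part~III. Fix $u\in H\cup H'$ and its cell $E$. Let $\nu_{-u}$ be the residual with the term of $u$ removed. Then $|\nu_{-u}|\le\lambda$ and $|\nu_{-u}|(E)=O(\sqrt\gamma)$. Given a matrix $\Gamma\succeq\E_{P_u}\tilde x\tilde x^T$, define
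\[\Phi(x)=\tfrac1{32}\,\Gamma^{-1/2}\tilde x\tilde x^T\Gamma^{-1/2},\qquad\qquad\Psi(x)=\Phi(x)-\E_{P_u}\Phi .\]
By Fact~\ref{f:tame}(c), $\Psi(x)$ is $2$-tame when $x\sim P_u$. In particular $\E_{P_u}\langle v,\Psi\rangle^2\le1$ for every matrix $v$ with $\|v\|_F=1$.

\begin{lemma}\label{lem:trim}
Given $\Gamma$, we can compute a set $F\subseteq E$, on which $\|\Phi\|_F\le\poly(d)$, such that $P_u(F)\ge1-2\gamma^{1/4}$ and $\|\int_F\Psi\,d\nu_{-u}\|_F=O(\gamma^{1/8})$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:main} to $E$ and $\Phi$, with $m=2$, $V=2$ and $\kappa=\gamma^{1/4}$. The set $F_0=\{x\in E:\Psi(x)\in\B\}$ has $P_u(F_0)\ge1-2\gamma^{1/4}$. If $u\in H$, we know $\Psi$ and take $F=F_0$.

If $u\in H'$, draw anchors and choose one, $x_0$, for which $\{x\in E:\Phi(x)-\Phi(x_0)\in2\B\}$ has $\nu$-measure at least $1/10$. Any anchor in $F_0$ qualifies, as $\omega_u\ge1/5$. For the chosen anchor this set has $P_u$-measure at least $1/20$, so it meets $F_0$, and $\Psi(x_0)\in3\B$. Take $F=\{x\in E:\Phi(x)-\Phi(x_0)\in4\B\}$, which contains $F_0$.

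In both cases $\Psi(F)\subseteq7\B$, which bounds $\Phi$ on $F$. For a unit $v$, integrate the inequality
\[\langle v,\Psi(x)\rangle^2\le2\langle v,\Phi(x)-\Phi(y)\rangle^2+2\langle v,\Psi(y)\rangle^2\]
over $F\times F$, against $\lambda$ in $x$ and against $\omega_uP_u\le\lambda$ in $y$. We have $\lambda(F)\le4$ and $\omega_uP_u(F)\ge1/10$. So Lemma~\ref{lem:main}(b) gives $\int_F\langle v,\Psi\rangle^2d\lambda=O(\gamma^{-1/4})$. By Cauchy--Schwarz,
\[\Bigl|\int_F\langle v,\Psi\rangle\,d\nu_{-u}\Bigr|\le\bigl(O(\gamma^{1/2})\cdot O(\gamma^{-1/4})\bigr)^{1/2}=O(\gamma^{1/8}).\qedhere\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:II}}]
Set $\hat w_u=\eta\,\nu(E)$, which is within $O(\sqrt\gamma)\eta$ of $w_u$. It remains to estimate $\Theta=\Theta_u$.

\emph{One step.} Given $\Gamma\succeq\Theta$, take $F$ from Lemma~\ref{lem:trim} and let $\hat\Theta=\int_F\tilde x\tilde x^T\,d\nu/\nu(F)$. We estimate the numerator and denominator from the same samples, so the top-left entry is $1$. Since $\Psi$ has mean zero under $P_u$, Cauchy--Schwarz on the complement of $F$ gives $\|\int_F\Psi\,dP_u\|_F\le(2\gamma^{1/4})^{1/2}$. Together with Lemma~\ref{lem:trim} and $\nu(F)\ge1/10$, this shows
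\begin{equation}\label{eq:step}
\|\hat\Theta-\Theta\|_\Gamma=\frac{32}{\nu(F)}\Bigl\|\int_F\Psi\,d\nu\Bigr\|_F=O(\gamma^{1/8})\le\frac14 .
\end{equation}
Hence $\Gamma'=\hat\Theta+\Gamma/4$ satisfies $\Theta\preceq\Gamma'\preceq\Theta+\Gamma/2$. Starting from any $\Gamma_0\succeq\Theta$, after $T$ such steps we have a matrix $\Gamma$ with $\Theta\preceq\Gamma\preceq2\Theta+2^{-T}\Gamma_0$.

\emph{The starting point.} Draw a set $Y$ of $N=\poly(d,k/\delta)$ samples from $M$. With high probability, the subset $Y_u$ that came from $G_u$ satisfies $\sum_{x\in Y_u}\tilde x\tilde x^T\succeq\Theta$, and $\tilde x^T\Theta^{-1}\tilde x\le N$ for each $x\in Y_u$. Now repeat the following. Set $\Gamma_0=\sum_{x\in Y}\tilde x\tilde x^T$, run $T=\lceil\log_2(2N^2)\rceil$ steps to get $\Gamma$, and delete from $Y$ every $x$ with $\tilde x^T\Gamma^{-1}\tilde x>N$.

No point of $Y_u$ is ever deleted, so always $\Gamma_0\succeq\Theta$. Within $N$ repetitions, one of them deletes nothing. At that point $\Gamma_0\preceq N^2\Gamma$, so $\Gamma\preceq2\Theta+\Gamma/2$, that is, $\Gamma\preceq4\Theta$. One more step with this $\Gamma$ gives $\|\hat\Theta-\Theta\|_\Theta=O(\gamma^{1/8})$ by~\eqref{eq:step}. Since $w_u\le\eta$, the theorem follows.
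\end{proof}

\subsection{Correcting the Known Components -- Part III of the Algorithm}

Fix $r\in H$, and take $F$ from Lemma~\ref{lem:trim} with $\Gamma=\hat\Theta_r$. Part~III computes the new estimate
\[w'=\hat w_r+\eta\,\nu(F),\qquad\qquad\Theta'=\hat\Theta_r+\frac\eta{w'}\int_F(\tilde x\tilde x^T-\hat\Theta_r)\,d\nu .\]
This is a Lloyd step applied to the residual. Applied to the data, it would have a constant bias, because neighboring components overlap by a constant amount. Applied to the residual, its bias is proportional to $\eta$.

\begin{theorem}\label{thm:III}
The new estimate has $\err_r=O(\gamma^{1/16})\,\eta$.
\end{theorem}

\begin{proof}
From $\eta f_rP_r=w_rG_r-\hat w_r\hat G_r$ we get the exact identities
\[\eta\int f_r\,dP_r=w_r-\hat w_r,\qquad\qquad\eta\int(\tilde x\tilde x^T-\hat\Theta_r)f_r\,dP_r=w_r(\Theta_r-\hat\Theta_r).\]
Let $q$ be the constant $1$, or $\langle v,\Psi\rangle$ for a unit $v$. By H\"older's inequality,
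\[\Bigl|\int_{\R^d\setminus F}qf_r\,dP_r\Bigr|\le\|q\|_{L^2(P_r)}\,\|f_r\|_{L^4(P_r)}\,(2\gamma^{1/4})^{1/4}=O(\gamma^{1/16}).\]
Also $|\int_Fq\,d\nu_{-r}|=O(\gamma^{1/8})$, by Lemma~\ref{lem:trim} and $|\nu_{-r}|(E)=O(\sqrt\gamma)$. So $\int_Fq\,d\nu$ is within $O(\gamma^{1/16})$ of $\int qf_r\,dP_r$. It follows that $|w'-w_r|=O(\gamma^{1/16})\eta$, and that
\[w'(\Theta'-\hat\Theta_r)=w_r(\Theta_r-\hat\Theta_r)+Z\qquad\text{with }\ \|Z\|_{\Theta_r}\le2\|Z\|_{\hat\Theta_r}=O(\gamma^{1/16})\eta .\]
Rearranging, $w'(\Theta'-\Theta_r)=(w_r-w')(\Theta_r-\hat\Theta_r)+Z$. By~\eqref{eq:level} we have $\|\Theta_r-\hat\Theta_r\|_{\Theta_r}\le\beta$ and $w_r\ge\eta/5$, so also $w_r\le2w'$. Hence $w_r\|\Theta'-\Theta_r\|_{\Theta_r}=O(\gamma^{1/16})\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The empty set $H$ is at level $1$. Consider a round that starts at level $\eta$. By Theorem~\ref{thm:I}, every component in $H\cup H'$ has weight at least $\eta/5$, and every other component has weight less than $\eta/2$. For $\gamma$ small enough, Theorems~\ref{thm:II} and~\ref{thm:III} give $\err_r\le\beta\eta/10$ for all $r\in H\cup H'$. In particular the new matrices are positive definite, and they have top-left entry $1$, so they describe Gaussians. The round therefore ends at level $\eta/2$.

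After $\lceil\log_2(k/\delta)\rceil$ rounds we have $\eta\le\delta/k$. By~\eqref{eq:level} and Fact~\ref{f:close}, every component then satisfies $\|w_rG_r-\hat w_r\hat G_r\|_1\le\eta$.
\end{proof}

\section{Applications}\label{sec:apps}

\paragraph{Means of low intrinsic dimension.} A set has doubling dimension at most $D$ if each of its balls can be covered by $2^D$ of its balls of half the radius. For example, any subset of a $D$-dimensional subspace has doubling dimension $O(D)$. So does its image under a map of constant distortion, which may span all of $\R^d$.

\begin{theorem}\label{thm:doubling}
Suppose that the set of means has doubling dimension at most $D$, an integer $D\ge1$. The conclusion of Theorem~\ref{thm:main} holds in each of the following cases.
\begin{itemize}
\item[(a)] $t=D$, and $\|\mu_r-\mu_s\|\ge8c\sqrt D\,\sigma_{\max}$ for all $r\ne s$.
\item[(b)] $t\ge D$, and $\Delta_{rs}\ge c\sqrt t\,(4\sigma_{\max}/\sigma_{\min})^{D/t}$ for all $r\ne s$, where $\sigma_{\min}=\min_r\sigma_r$.
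\end{itemize}
\end{theorem}

\begin{proof}
Let $g$ be the smallest distance between means. A ball of radius $R\ge g$ contains at most $(4R/g)^D$ means. So among any $j$ components other than $r$, one has its mean at distance at least $gj^{1/D}/4$ from $\mu_r$. Hence the $j$-th smallest $\Delta_{rs}$ is at least $gj^{1/D}/(8\sigma_{\max})$, which proves (a).

For (b), let $\Delta=\min_{r\ne s}\Delta_{rs}$ and $\rho=\sigma_{\max}/\sigma_{\min}$. Then $g\ge2\Delta\sigma_{\min}$. The $j$-th smallest $\Delta_{rs}$ is therefore at least
\[\Delta\max\Bigl\{1,\frac{j^{1/D}}{4\rho}\Bigr\}\ge\Delta\Bigl(\frac{j^{1/D}}{4\rho}\Bigr)^{D/t}\ge c\sqrt t\,j^{1/t}.\qedhere\]
\end{proof}

\paragraph{Arbitrary means.} Since $j\le k$, the next statement is immediate from the definition.

\begin{theorem}\label{thm:pairwise}
The conclusion of Theorem~\ref{thm:main} holds if $\|\mu_r-\mu_s\|\ge c\sqrt t\,k^{1/t}(\sigma_r+\sigma_s)$ for all $r\ne s$.
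\end{theorem}

For $t=2$ this is, up to the constant, the population form of the condition in the open problem of~\cite{AS12}. Taking $t=\lceil1/\epsilon\rceil$ gives separation $O_\epsilon(k^\epsilon)(\sigma_r+\sigma_s)$, and $t=\lceil\log_2k\rceil$ gives $O(\sqrt{\log k})(\sigma_r+\sigma_s)$.

There is evidence that the exponent cannot be improved. For mixtures with a common covariance $\Sigma\preceq I$ and separation $k^\epsilon$, every statistical query algorithm has complexity $d^{\Omega(1/\epsilon)}$~\cite{DKPZ23}. For large $k$, such mixtures are $t$-separated with $t=\lceil2/\epsilon\rceil$.

\paragraph{Classifying points.} Label a point $x$ by the output component that maximizes $\hat w_r\hat G_r(x)$.

\begin{theorem}
Under the conclusion of Theorem~\ref{thm:main}, this rule mislabels a fresh sample with probability at most $e^*+\delta$, where $e^*$ is the error of the best classifier. Moreover, $e^*\le\max_r\sum_{s\ne r}e^{-\Delta_{rs}^2/2}\le2e^{-c^2t/2}$.
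\end{theorem}

\begin{proof}
Suppose that at $x$ the best classifier answers $r$ and ours answers $s\ne r$. Since $\hat w_s\hat G_s(x)\ge\hat w_r\hat G_r(x)$, the loss $w_rG_r(x)-w_sG_s(x)$ is at most $\sum_i|w_iG_i(x)-\hat w_i\hat G_i(x)|$. Integrating gives the first claim.

For the second, let $v_{rs}$ be the unit vector from $\mu_r$ toward $\mu_s$. The regions $\{x:\langle v_{rs},x-\mu_r\rangle<\Delta_{rs}\sigma_r\text{ for all }s\ne r\}$ are disjoint, and $G_r$ misses its region with probability at most $\sum_{s\ne r}e^{-\Delta_{rs}^2/2}$. The $j$-th smallest $\Delta_{rs}^2$ is at least $c^2t\,j^{2/t}\ge c^2(t+2\ln j)$. So the sum is at most $e^{-c^2t/2}\sum_jj^{-c^2}\le 2e^{-c^2t/2}$.
\end{proof}

In particular, if also $\Delta_{rs}\ge2\sqrt{\ln(nk)}$ for all pairs, then with $\delta=1/n^2$ we label $n$ fresh samples without any error with probability $1-O(1/n)$.

\section{An Open Problem}\label{sec:open}

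Our condition counts all neighbors alike. A wide component with very many narrow neighbors violates it, even though those neighbors put almost no mass near it. This is why the ratio $\sigma_{\max}/\sigma_{\min}$ appears in Theorem~\ref{thm:doubling}(b), although with an arbitrarily small exponent. Can it be removed? That is, for means of doubling dimension $D$, does the purely pairwise condition $\|\mu_r-\mu_s\|\ge c\sqrt D(\sigma_r+\sigma_s)$ allow learning in time $(2d)^{O(D)}\poly(k/\delta)$? Parts~II and~III never use separation, so the question concerns only Part~I. There, the narrow neighbors can keep the load of a region large after its radius has stopped shrinking. It seems that they would have to be located and cut away as a group.

\appendix
\section{Some Basic Lemmas}\label{app}

\begin{proof}[\textbf{Proof of Fact~\ref{f:close}}]
Drop the index $r$, and let $b=\|\Theta-\hat\Theta\|_\Theta\le\beta$. Then $(1-b)\Theta\preceq\hat\Theta\preceq(1+b)\Theta$ and $\|\Theta-\hat\Theta\|_{\hat\Theta}\le2b$. These norms are invariant under affine changes of coordinates. Choose coordinates in which $\hat G=N(0,I)$ and $G=N(a,\mathrm{diag}(1+e_i))$. Reading off the blocks of $\Theta-I$ gives $\|a\|\le2b$ and $\|e\|\le2b+\|a\|^2\le3b$. For small $\beta$, the claims about $\hat\Sigma$ and $\hat\mu$ follow.

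Let $q=\log(G/\hat G)=\sum_iq_i(x_i)$, a quadratic polynomial, and take expectations under $\hat G$. As functions of $(a_i,e_i)$, the quantities $-\E q_i$, $\mathrm{Var}\,q_i$ and $\log\E e^{8q_i}$ are smooth near the origin, nonnegative, and zero at the origin. So each is $O(a_i^2+e_i^2)$. By independence, $\|q\|_2=O(b)$ and $\|e^q\|_8=O(1)$. Gaussian hypercontractivity gives $\|q\|_8\le7\|q\|_2$. Since $|e^q-1|\le|q|(1+e^q)$, H\"older's inequality gives $\|e^q-1\|_4=O(b)$. Finally $g=(w-\hat w)+w(e^q-1)$, so $\|g\|_4=O(\err)$, which is at most $\err/\beta$ for small $\beta$.
\end{proof}

\begin{proof}[\textbf{Proof of Fact~\ref{f:tame}}]
Let $p(z)=\langle X,z^{\otimes\ell}\rangle\in\Pm_\ell$. By symmetry, $X$ is a positive semidefinite matrix of trace $1$ under every split of its $\ell$ slots into two halves. So its inner product with a matrix of spectral norm at most $1$ is at most $1$.

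(a) The value $p(z)$ is the quadratic form of $X$ at $z^{\otimes\ell/2}$, so it lies in $[0,\|z\|^\ell]$. The second derivative of $p$ in direction $v$ is $\ell(\ell-1)$ times the quadratic form of $X$ at $z^{\otimes(\ell/2-1)}\otimes v$, so it is nonnegative.

(b) For $z\sim N(0,\Sigma)$, Wick's formula writes $\E p(z)$ as a sum over the perfect matchings of the slots. Each term equals $\mathrm{tr}(X\Sigma^{\otimes\ell/2})\le\|\Sigma\|^{\ell/2}$. Hence $\E p(z)\le(\ell\|\Sigma\|)^{\ell/2}$, which is at most $1$ if $\ell\le4m$ and $\Sigma\preceq I/(4m)$.

(c) By (a), $p^{1/\ell}$ is a seminorm, so $|z|=(\E p(z))^{1/\ell}$ satisfies the triangle inequality. Write $y=\mu+g$ with $g\sim N(0,\Sigma)$, so that $\|\mu\|\le1$ and $\Sigma\preceq I$. Then
\[yy^T-\E yy^T=\mu g^T+g\mu^T+(gg^T-\Sigma).\]
The first two terms are centered Gaussians with covariance at most $I$, so each contributes at most $\sqrt\ell$. For the third, let $g'$ be an independent copy of $g$. The vectors $a=(g-g')/\sqrt2$ and $b=(g+g')/\sqrt2$ are independent with law $N(0,\Sigma)$, and $gg^T-g'g'^T=ab^T+ba^T$. By Jensen's inequality, $|gg^T-\Sigma|\le2|ab^T|$.

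Wick's formula writes $\E p(ab^T)$ as a sum over pairs of perfect matchings of the slots, one for $a$ and one for $b$. The union of two perfect matchings is bipartite with equal sides. Split the slots along this bipartition. The corresponding term is then the inner product of $X$ with $\Sigma^{\otimes\ell}$ times a permutation matrix, so it is at most $1$. There are at most $\ell^\ell$ terms, so $|ab^T|\le\ell$. Altogether $|yy^T-\E yy^T|\le2\sqrt\ell+2\ell\le32$ for $\ell\le8$.
\end{proof}

\end{document}
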